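# How far constraining can move the limit of an extended linear iterative method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algebraic reconstruction techniques are extended in order to handle inconsistent data, and constrained in order to impose prior information. On a consistent problem with a feasible solution $x^*$, either procedure alone, started from zero, returns a solution of norm at most $2\|x^*\|$. We ask whether their combination obeys a similar bound. Assuming that some least-squares solution is feasible, we bound its iterates in terms of a scaling constant $\gamma$ and an angle $\phi<\pi/2$ that measures the asymmetry of the column sweep. For symmetric sweeps, such as Cimmino's, the amplification depends on $\gamma$ alone. For fixed $\gamma$ and $\phi$, it is at most of order $r^{\phi/\pi}$ up to a logarithmic factor, where $r$ is the rank. This exponent is attained by the constrained extended Kaczmarz algorithm, with exact data and non-negativity constraints, on explicit signed matrices that are well scaled but very ill-conditioned. As a consequence, there is a bounded operator on $\ell^2$ for which the extended and the constrained Kaczmarz algorithms both converge for every non-negative image, while their combination tends to infinity for a generic one. Symmetrizing the column sweep restores convergence.

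**Keywords:** algebraic reconstruction techniques; extended Kaczmarz algorithm; constraining strategies; Cimmino algorithm; square functions

**AMS Subject Classifications:** 65F10; 65F20; 47A12

## 1. Introduction

A discretized reconstruction problem with noisy data is usually posed as follows: find $x\in\mathbb R^n$ such that

$$\|Ax-b\|=\min\{\|Az-b\|:\ z\in\mathbb R^n\}.\tag{1}$$

Here $A$ is a real $m\times n$ matrix of rank $r$, with non-zero rows $A_i$ and columns $A^j$. We write $\mathrm{LSS}(A;b)$ for the solution set of (1) and $x_{\rm LS}$ for its element of minimal norm.

An algebraic reconstruction technique (ART) has the form $x^{k+1}=Tx^k+Rb$. It can be *extended* by running the same method, with iteration matrix $U$, on the system $A^Ty=0$, which gradually removes the inconsistent part of $b$ [13]. It can be *constrained* by applying a function $C$, such as the projection onto a box, after each step [8]. The two procedures were combined for the Kaczmarz method in [14], and for a general method by Nicola, Petra, Popa and Schnörr [11].

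**Algorithm 1** Constrained Extended General ART (CEGenART)

*Initialization:* $x^0\in\mathrm{Im}(C)$, $y^0=b$.

*Iterative step:*

$$y^{k+1}=Uy^k,\qquad b^{k+1}=b-y^{k+1},\qquad x^{k+1}=C[Tx^k+Rb^{k+1}].\tag{2}$$

If $\mathcal V=\mathrm{LSS}(A;b)\cap\mathrm{Im}(C)$ is non-empty, then under the assumptions recalled in Section 2 the iterates converge to some $x^\infty\in\mathcal V$ [11]. In an underdetermined problem $\mathcal V$ may be very large, so it matters which element is selected. For each procedure separately there is a simple guarantee.

(i) Without constraining, and with $x^0=0$, the limit is $x_{\rm LS}$.

(ii) Without extension, and for consistent data, $\|x^k-x^*\|\le\|x^0-x^*\|$ for all $x^*\in\mathcal V$.

In both cases, the limit obtained from zero has norm at most $2\|x^*\|$. *Does a bound of this kind survive when the two procedures are combined?*

The estimate available from [11, proof of Proposition 2.10] is

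$$\|x^k-x^*\|\le\|x^0-x^*\|+\frac{\delta}{1-\delta}\,\|R\|\,\|Ax_{\rm LS}\|,\tag{3}$$

where $\delta$ is the contraction factor of $U$ on the range of $A$. It degenerates as the problem becomes ill-posed. Later work has treated families of constraining functions [3], randomized and single-projection extensions [12,19], and their convergence rates [6,15]. To our knowledge, the question above has not been considered.

The answer depends on the symmetry of the column sweep $U$. In Section 2, we introduce a scaling constant $\gamma$ and an angle $\phi$, which vanishes exactly when $U$ is symmetric. For fixed $\gamma$ and $\phi$, we bound the amplification by

$$\min\Big\{r,\ \log\frac1{1-\delta}\Big\}^{\phi/\pi+o(1)}.$$

In Section 3, we apply this to the Cimmino and Kaczmarz algorithms. Section 4 contains the main result. For the Kaczmarz algorithm, a non-negativity constraint can accumulate the transient errors of the extension and retain them in the limit, so that the exponent $\phi/\pi$ is attained. In Hilbert space, the combination can diverge even though both of its parts converge.

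*Remark 1* Several tools come from operator theory. The sums in Section 2 are square functions of the kind studied in [9], and the interpolation argument follows Stein [17]. The pairing of a lacunary diagonal matrix with a Toeplitz matrix in Section 4 is inspired by the counterexamples to Kato's abstract square root problem that began with McIntosh [10]; see also [4]. Logarithmic losses in related estimates were quantified by Schwenninger [16]. All these works concern linear operators. Here the loss is produced by an actual Kaczmarz sweep, and it affects the limit only through the nonlinear constraint.

## 2. The general estimate

We denote range and null space by $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$, and the orthogonal projection onto a subspace $\mathcal S$ by $P_{\mathcal S}$. Norms are Euclidean or spectral, and $\preceq$ is the semidefinite order.

We use the following assumptions, all of which hold in the setting of [11]:

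$$I-T=RA,\qquad \mathcal R(R)\subset\mathcal R(A^T),\qquad \|TP_{\mathcal R(A^T)}\|<1,\tag{4}$$

$$U=I\text{ on }\mathcal N(A^T),\qquad U\mathcal R(A)\subset\mathcal R(A),\qquad \delta=\|UP_{\mathcal R(A)}\|<1,\tag{5}$$

$$\|Cx-Cy\|\le\|x-y\|,\qquad C\circ C=C,\qquad \mathcal V\ne\emptyset.\tag{6}$$

Let $\alpha$ and $\beta$ be the smallest numbers such that

$$AA^T\preceq\alpha(I-UU^T),\qquad RR^T\preceq\beta(I-TT^T).\tag{7}$$

They are finite by (4) and (5). The *scaling constant* is $\gamma=\sqrt{\alpha\beta}$.

For a complex square matrix $V$ with $\|V\|<1$, the *angle* of $V$ is the smallest $\phi\in[0,\pi/2)$ such that

$$2\,|\mathrm{Im}\langle Vy,y\rangle|\le\tan\phi\;(\|y\|^2-\|Vy\|^2)\quad\text{for all complex }y.\tag{8}$$

It is zero exactly when $V$ is Hermitian. If $B=(I-V)(I+V)^{-1}$ and $z=(I+V)y$, then

$$\langle Bz,z\rangle=\|y\|^2-\|Vy\|^2-2i\,\mathrm{Im}\langle Vy,y\rangle .$$

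Thus (8) says that the numerical range of $B$ lies in the sector $|\arg\lambda|\le\phi$. We also put

$$D_V=(I-VV^*)^{1/2},\qquad S_k(V)=\max_{\|w\|=1}\sum_{j=1}^k\|V^jD_Vw\|^2 .$$

When applied to $U$ or $T$, these notions refer to the restriction to the complexification of $\mathcal R(A)$ or $\mathcal R(A^T)$, respectively.

**Proposition 2.1** *If (4)–(6) hold, then for all $x^*\in\mathcal V$ and $k\ge1$,*

$$\|x^k-x^*\|^2\le\|x^0-x^*\|^2+\gamma^2S_k(U)\,\|x_{\rm LS}\|^2.\tag{9}$$

*Moreover, $(x^k)$ converges to an element of $\mathcal V$.*

*Proof* Let $e^j=x^j-x^*$. By (5), $b^j=Ax^*-U^jAx_{\rm LS}$. Hence (4) and (6) give

$$\|e^j\|\le\|Te^{j-1}-RU^jAx_{\rm LS}\|.\tag{10}$$

By (7), the block matrix $[T,\ \beta^{-1/2}R]$ has norm at most one. Therefore

$$\|e^j\|^2\le\|e^{j-1}\|^2+\beta\|U^jAx_{\rm LS}\|^2 .$$

Also by (7), $Ax_{\rm LS}=D_Uw$ with $\|w\|^2\le\alpha\|x_{\rm LS}\|^2$. Summation over $j$ gives (9).

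Convergence is known [11], and we include the short argument. The terms $RU^jAx_{\rm LS}$ in (10) decay geometrically, so $\|e^j\|$ converges and $\|e^j\|-\|Te^j\|\to0$. By (4), this forces $P_{\mathcal R(A^T)}e^j\to0$. The set $\mathrm{Im}(C)$ is closed, being the fixed-point set of $C$, so every cluster point lies in $\mathcal V$. Taking a cluster point as $x^*$ completes the proof. ■

**Lemma 2.2** *Let $V$ be an $r\times r$ matrix with $\|V\|<1$ and angle at most $\psi<\pi/2$. Then*

(i) *$S_k(V)\le1$ if $V$ is Hermitian;*

(ii) $S_k(V)\le r$;

(iii) *$\|V^jD_V\|^2\le4/(j\cos\psi)$ for $j\ge1$.*

*Proof* Put $G_j=V^j(V^*)^j$, so that

$$(V^jD_V)(V^jD_V)^*=G_j-G_{j+1}\succeq0.$$

If $V$ is Hermitian, then so is $V^jD_V$, and (i) follows by telescoping. Taking traces and telescoping gives (ii).

For (iii), we have

$$\|V^jD_V\|^2\le\|G_j-G_{j+2}\|\le2\|V^j-V^{j+2}\|=2\|f(B)\|,$$

where

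$$f(\lambda)=\Big(\frac{1-\lambda}{1+\lambda}\Big)^j\frac{4\lambda}{(1+\lambda)^2}.$$

Let $|\arg\lambda|\le\psi$ and $t=4|\lambda|/|1+\lambda|^2$. Then $|1-\lambda|^2/|1+\lambda|^2\le1-t\cos\psi$, and so

$$|f(\lambda)|\le t\,e^{-jt\cos\psi/2}\le\frac{2}{ej\cos\psi}.$$

The Crouzeix–Palencia theorem [5] states that, for $f$ holomorphic near the numerical range of $B$, the norm $\|f(B)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on that range. Since $1+\sqrt2<e$, (iii) follows. ■

**Lemma 2.3** *Let $V$ be an $r\times r$ matrix with $\|V\|<1$ and angle $\phi$, and let $\ell=\min\{r,\,4+4\log k\}$. Then*

$$S_k(V)\le\frac{e^{3/2}}{\cos^2\phi}\,\big[\ell(1+\log\ell)^2\big]^{2\phi/\pi}.$$

*Proof* We may assume $\phi>0$. Let $H$ be the Hermitian part of $B$, which is positive definite. Then

$$H^{-1/2}BH^{-1/2}=O(I+i\tan\Theta)O^*,$$

with $O$ unitary, $\Theta$ real diagonal and $\|\Theta\|=\phi$. Thus $B=Xe^{i\Theta}X^*$, where $X=H^{1/2}O(\cos\Theta)^{-1/2}$.

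Fix $\psi\in[\phi,\pi/2)$. For complex $z$ with $\eta=\mathrm{Im}\,z\in[0,\psi]$, define

$$B_z=Xe^{z\Theta/\phi}X^*,\qquad V_z=(I+B_z)^{-1}(I-B_z),\qquad Y_z=2(I+B_z)^{-1}Xe^{z\Theta/(2\phi)}.$$

The matrix $B_z$ has positive definite Hermitian part, and its numerical range lies in $|\arg\lambda|\le\eta$. Hence $V_z$ and $Y_z$ are holomorphic in $z$, $\|V_z\|<1$, and the angle of $V_z$ is at most $\eta$. Moreover, $V_{i\phi}=V$ and

$$I-V_zV_z^*=2(I+B_z)^{-1}(B_z+B_z^*)(I+B_z^*)^{-1}=Y_z\cos(\eta\Theta/\phi)\,Y_z^* .$$

It follows that

$$\|D_{V_z}^{-1}Y_z\|^2\le1/\cos\eta,\qquad\|Y_z^{-1}D_{V_z}\|\le1.\tag{11}$$

For a unit vector $w$, put $w'=Y_{i\phi}^{-1}D_Vw$ and $F(z)=(V_z^jY_zw')_{j=1}^k$. By (11), $\|F(z)\|^2\le S_k(V_z)/\cos\eta$. By Lemma 2.2, this is at most $1$ on the real axis and at most $\ell/\cos^2\psi$ on the whole strip. The three lines theorem gives

$$\sum_{j=1}^k\|V^jD_Vw\|^2=\|F(i\phi)\|^2\le(\ell/\cos^2\psi)^{\phi/\psi}.\tag{12}$$

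Now let $h=1+\log\ell$, and choose $\psi$ by $\pi/2-\psi=(\pi/2-\phi)/h$. Then

$$\cos\psi\ge\frac{\cos\phi}h,\qquad\frac\phi\psi\le\min\Big\{1,\ \frac{2\phi}\pi+\frac1h\Big\}.$$

Finally, $(\ell h^2)^{1/h}\le e^{3/2}$, because $2\log h\le1+h/2$. Substitution in (12) proves the lemma. ■

**Theorem 2.4** *Suppose that (4)–(6) hold, and let $\phi$ be the angle of $U$. Put*

$$k_0=\lceil1/(1-\delta)\rceil,\qquad\ell_k=\min\{r,\ 4+4\log k,\ 4+4\log k_0\}.$$

*Then, for all $x^*\in\mathcal V$ and $1\le k\le\infty$,*

$$\|x^k-x^*\|^2\le\|x^0-x^*\|^2+\frac{6\gamma^2}{\cos^2\phi}\big[\ell_k(1+\log\ell_k)^2\big]^{2\phi/\pi}\|x_{\rm LS}\|^2.\tag{13}$$

*If $U$ is symmetric, then*

$$\|x^k-x^*\|^2\le\|x^0-x^*\|^2+\gamma^2\|x_{\rm LS}\|^2.\tag{14}$$

*Proof* Inequality (14) follows from (9) and Lemma 2.2(i). For $k\le k_0$, (13) follows from (9) and Lemma 2.3.

For $k>k_0$, split the sum defining $S_k(U)$ into blocks of length $k_0$. Since $\delta^{k_0}\le e^{-1}$, we get $S_k(U)\le S_{k_0}(U)/(1-e^{-2})$. It remains to note that $e^{3/2}/(1-e^{-2})<6$. The case $k=\infty$ follows by taking limits. ■

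## 3. Application – the Cimmino and Kaczmarz algorithms

In this section we use the notation

$$D_r=\mathrm{diag}(\|A_i\|^2),\qquad D_c=\mathrm{diag}(\|A^j\|^2),\qquad\chi=\frac{\max_j\|A^j\|}{\min_i\|A_i\|}.$$

Cimmino's method with equal weights is given by

$$T=I-2M_r,\qquad R=\tfrac2mA^TD_r^{-1},\qquad U=I-2M_c,$$

where $M_r=\frac1mA^TD_r^{-1}A$ and $M_c=\frac1nAD_c^{-1}A^T$. These two matrices are positive semidefinite with trace one. If $r\ge2$, their norms are less than one, and (4) and (5) hold [11].

**Proposition 3.1** *Suppose that $r\ge2$ and (6) holds. Then the constrained extended Cimmino algorithm with equal weights satisfies (14), with*

$$\gamma^2\le\frac{n\chi^2}{4m(1-\|M_r\|)(1-\|M_c\|)}.$$

*Proof* The matrices $T$ and $U$ are symmetric, and

$$I-T^2\succeq4(1-\|M_r\|)M_r,\qquad I-U^2\succeq4(1-\|M_c\|)M_c.$$

On the other hand,

$$RR^T\preceq\frac{4}{m\min_i\|A_i\|^2}\,M_r,\qquad AA^T\preceq n\max_j\|A^j\|^2\,M_c .$$

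Comparison with (7) gives the bound. ■

*Example 3.2* Let $A$ be the $0$–$1$ matrix of the three axis-parallel projections of a $d\times d\times d$ volume, $d\ge2$. Then $m=3d^2$, $n=d^3$, $\chi^2=3/d$ and $\|M_r\|=\|M_c\|=d^{-2}$. Hence $\gamma\le1/(2-2d^{-2})$. For $d=64$ and $x^0=0$, we obtain $\|x^k-x^*\|\le1.12\,\|x^*\|$ for every $C$ satisfying (6).

For the Kaczmarz method, $T$ is the product of the orthogonal projections onto $A_1^\perp,\dots,A_m^\perp$, applied in this order. The matrix $U$ is the corresponding product for the columns. Assumptions (4) and (5) hold [18]. Let $\hat A=AD_c^{-1/2}$, and let $L$ be the strictly lower triangular part of $\hat A^T\hat A$.

**Proposition 3.3** *For the Kaczmarz method,*

$$\alpha\le\|I+L\|^2\max_j\|A^j\|^2,\qquad\beta\le\frac1{\min_i\|A_i\|^2},\qquad\tan\phi\le\|L-L^T\|.$$

*In particular, $\gamma\le\chi\|I+L\|$. If (6) holds and $U$ is replaced in (2) by $UU^T$, then (14) holds with the original value of $\gamma$.*

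*Proof* Let $P_i$ be the projection onto $A_i^\perp$. The $i$th column of $R$ is $P_m\cdots P_{i+1}A_i/\|A_i\|^2$. Telescoping gives

$$I-TT^T=\sum_{i=1}^mP_m\cdots P_{i+1}(I-P_i)P_{i+1}\cdots P_m=RD_rR^T,$$

which proves the bound for $\beta$.

In the column sweep applied to $y\in\mathbb C^m$, let $z_j$ be the multiple of the $j$th column of $\hat A$ that is subtracted. Then

$$(I+L)z=\hat A^Ty,\qquad y-Uy=\hat Az,\qquad\|y\|^2-\|Uy\|^2=\|z\|^2 .$$

Thus $\langle y-Uy,y\rangle=\langle z,(I+L)z\rangle$, and taking imaginary parts proves the bound for $\phi$.

The reverse sweep has matrix $U^T$ and satisfies the same identities with $L^T$ in place of $L$. Hence

$$\|\hat A^Ty\|^2\le\|I+L\|^2(\|y\|^2-\|U^Ty\|^2),$$

which proves the bound for $\alpha$.

Finally, $UU^T$ is symmetric and satisfies (5). Since $I-(UU^T)^2\succeq I-UU^T$, the replacement does not increase $\alpha$. ■

*Remark 2* The matrix $UU^T$ is a backward column sweep followed by a forward one, as in the symmetric methods of [1]. The row sweep does not need to be symmetrized.

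*Example 3.4* Some dependence on the scaling is unavoidable. Let $Cx=x_+$ be the componentwise positive part, let $x^0=0$, and take

$$A=\begin{pmatrix}\varepsilon&-\varepsilon&1\\ \varepsilon&-\varepsilon&0\end{pmatrix},\qquad x^*=(0,0,1)^T,\qquad b=Ax^*,\qquad\varepsilon>0 .$$

The first Kaczmarz column sweep gives $b^1=(1,1/2)^T$. The row sweep then gives $x_1=-x_2=1/(4\varepsilon)$, so that $x_1+x_2=1/(4\varepsilon)$ after constraining. Row sweeps preserve this sum, and $C$ cannot decrease it. Hence $\|x^\infty\|\to\infty$ as $\varepsilon\to0$, although $U$ and $r$ do not depend on $\varepsilon$.

## 4. Extremal examples

We now show that the limit can be large even when the rows have almost equal norms, the columns have almost equal norms, and $\gamma$ is bounded. Throughout this section, $T$, $R$ and $U$ are the Kaczmarz matrices, $Cx=x_+$, $x^0=0$ and $b=Ax^*$. Inequalities and absolute values of vectors are componentwise.

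**Theorem 4.1** *Let $\theta\in(0,1/2)$ be rational. There is an integer $s$ such that, for every sufficiently large even $N$, there exist a real $2N\times2sN$ matrix $A$ of rank $2N$ and a non-zero vector $x^*\ge0$ with the following properties.*

(i) *$\|A\|=\sqrt2$. All rows have norm $1+O(1/N)$, and all columns have norm $s^{-1/2}+O(1/N)$.*

(ii) *$\alpha$, $\beta$ and $\gamma$ are $O(1)$, $\ \phi\le\pi\theta+O(1/N)$, and $\log k_0=O(N\log N)$.*

(iii) *The limit of the constrained extended Kaczmarz algorithm satisfies*

$$\|x^\infty\|\ge c\,N^\theta\,\|x^*\|.$$

*The integer $s$, the constant $c>0$ and all implied constants depend only on $\theta$.*

We first describe the matrices. Put $\vartheta=\pi(1-2\theta)$ and $\tau=\tan\pi\theta=\cot(\vartheta/2)$. Let $s$ be the least positive integer with $s\vartheta\in2\pi\mathbb Z$.

Let $J_\infty$ be the Toeplitz operator on $\ell^2(\{0,1,\dots\})$ with symbol $-i\,\mathrm{sgn}\,t$, $|t|<\pi$. Its $(k,l)$ entry is $-2/(\pi(k-l))$ if $k-l$ is odd, and zero otherwise. It is real and skew-symmetric, and has norm at most one. Let $J_0$ be its leading section of order $N/2$, and put $D_0=(I+J_0^2)^{1/2}$. Define

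$$J=\begin{pmatrix}-J_0&-D_0\\D_0&J_0\end{pmatrix},\qquad W=\cos\vartheta\;I+\sin\vartheta\;J,\qquad G=I-W^{-1}.$$

Then $J^T=-J$ and $J^2=-I$. Consequently $W$ is orthogonal, and

$$W^s=I,\qquad\sum_{a=0}^{s-1}W^a=0,\qquad G=(1-\cos\vartheta)(I+\tau J),\qquad G^{-1}=\tfrac12(I-\tau J).\tag{15}$$

For $j=1,\dots,N$, let

$$\sigma_j=N^{-j/2},\qquad\kappa_j=(1-\sigma_j^2)^{1/2},\qquad\varepsilon_j=\sigma_j/\kappa_j,$$

and let $\Sigma$, $K$ and $E$ be the corresponding diagonal matrices. We set

$$B_a=\frac1{\sqrt{2s}}\begin{pmatrix}W^a+E\\W^a-E\end{pmatrix},\qquad A=[\,B_0,\ B_1,\ -B_1,\ \dots,\ B_{s-1},\ -B_{s-1},\ -B_0\,].\tag{16}$$

For $x\in\mathbb R^{2sN}$, let $x_a^\pm\in\mathbb R^N$ be the block that multiplies $\pm B_a$. Let $\Pi$ be the permutation that exchanges $x_a^+$ and $x_a^-$ for every $a$. Define the matrices $P$ and $Q$ by

$$Px=\frac1{\sqrt{2s}}\sum_{a=0}^{s-1}W^a(x_a^+-x_a^-),\qquad Qx=\frac1{\sqrt{2s}}\sum_{a=0}^{s-1}(x_a^+-x_a^-).$$

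By (15), their rows $p_1,\dots,p_N,q_1,\dots,q_N$ are orthonormal. The vectors $q_j$ have pairwise disjoint supports, and

$$A=\begin{pmatrix}P+EQ\\P-EQ\end{pmatrix},\qquad A\Pi=-A.\tag{17}$$

**Lemma 4.2** *The matrix (16) has properties (i) and (ii). Its column sweep is*

$$U=Z_0(I-\Sigma G_s\Sigma)Z_0^T,\qquad Z_0=\frac1{\sqrt2}\begin{pmatrix}K-\Sigma\\-K-\Sigma\end{pmatrix},\tag{18}$$

*where $Z_0^TZ_0=I$ and $\|G_s-sG\|=O(1/N)$.*

*Proof* By (17), the rows of $A$ are $p_j\pm\varepsilon_jq_j$, and its singular values are $\sqrt2$ and $\sqrt2\,\varepsilon_j$. Also $B_a^TB_a=s^{-1}(I+E^2)$. This proves (i) and shows that the columns within each block are orthogonal.

Put

$$Z_a=\frac1{\sqrt2}\begin{pmatrix}K-W^a\Sigma\\-K-W^a\Sigma\end{pmatrix}.$$

Direct multiplication gives

$$B_a^TZ_a=0,\qquad Z_a^TZ_a=I,\qquad Z_{a+1}^TZ_a=K^2+\Sigma W^{-1}\Sigma=I-\Sigma G\Sigma .$$

Thus a sweep through the columns of $\pm B_a$ is the orthogonal projection $Z_aZ_a^T$. Since $Z_s=Z_0$, the ordering in (16) yields $U=Z_0(I-\Sigma G\Sigma)^sZ_0^T$. Expanding the power and using $\|\Sigma\|^2=1/N$, we get (18).

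To estimate the angle, take $y\in\mathbb C^{2N}$ and put $z=\Sigma Z_0^Ty$ and $g=s(1-\cos\vartheta)$. By (15) and (18),

$$|\mathrm{Im}\langle Uy,y\rangle|=|\mathrm{Im}\langle G_sz,z\rangle|\le(g\tau+O(1/N))\|z\|^2,$$

$$\|y\|^2-\|Uy\|^2\ge2\,\mathrm{Re}\langle G_sz,z\rangle-\|\Sigma G_sz\|^2\ge(2g-O(1/N))\|z\|^2 .$$

Hence $\tan\phi\le\tau+O(1/N)$.

The matrix $I+L$ of Proposition 3.3 is a $2s\times2s$ array of blocks, each of norm at most one. So $\|I+L\|\le2s$, and $\alpha$, $\beta$ and $\gamma$ are $O(1)$. Finally, (7) gives $1-\delta^2\ge2\varepsilon_N^2/\alpha$, whence $1/(1-\delta)\le\alpha N^N$. ■

We next choose the image. For a unit vector $f\in\mathbb R^N$, to be specified in Lemma 4.4, let

$$u=(2s)^{-1}G_sf,\qquad x^*=Q^Tu+|Q^Tu|\ge0,\qquad v^k=(I-G_s\Sigma^2)^ku .$$

The vector $|Q^Tu|$ is fixed by $\Pi$, so it lies in $\mathcal N(A)$. Hence $b=AQ^Tu$ and $0<\|x^*\|=\sqrt2\,\|u\|=O(1)$.

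Since $Z_0^Tb=\sqrt2\,\Sigma u$, equation (18) gives $y^k=\sqrt2\,Z_0\Sigma v^k$ for $k\ge1$. In particular, $v^k\to0$. By (17), the corrected right-hand sides are

$$b^k=A\zeta^k,\qquad\zeta^k=Q^T(u-K^2v^k)+P^T\Sigma^2v^k,\qquad k\ge1.\tag{19}$$

We shall observe each component of $v^k$ on its own time scale. For a bounded sequence $(z^k)_{k\ge0}$ and $t>0$, define the Abel mean

$$\mathcal M_t(z^k)=\sum_{k\ge0}t(1+t)^{-k-1}z^k .$$

Its weights are positive and sum to one, and

$$\mathcal M_t(z^{k+1}-z^k)=t\,\big(\mathcal M_t(z^k)-z^0\big).\tag{20}$$

Put

$$t_j=2s\sigma_j^2,\qquad\xi_j=\mathcal M_{t_j}(v_j^k),\qquad\xi=(\xi_1,\dots,\xi_N)^T .$$

The components of $\xi$ belong to widely separated periods of the iteration. The next lemma shows that the constraint retains all of them at once.

**Lemma 4.3** *For large $N$, we have $\|\xi\|\le4\|u\|+8(s+1)\|x^\infty\|$.*

*Proof* Let $\mu^k$ be the sum of the corrections made by $C$ in the first $k$ steps. Then $0=\mu^0\le\mu^1\le\cdots$. By (4) and (19), the vectors $d^k=x^k-\mu^k$ satisfy

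$$d^0=0,\qquad d^{k+1}-d^k=(I-T)(\zeta^{k+1}-x^k).\tag{21}$$

In particular, $d^k\in\mathcal R(A^T)$, and so $(I+\Pi)d^k=0$ by (17). Therefore $(I+\Pi)x^k=(I+\Pi)\mu^k$, and this sequence increases to $w=(I+\Pi)x^\infty$. As $x^k$ and $\mu^k$ are non-negative, both lie between $0$ and $w$. Thus

$$|x^k|\le w,\qquad|d^k|\le w\qquad\text{for all }k.\tag{22}$$

The row sweep acts independently on the mutually orthogonal planes $\mathrm{span}(p_j,q_j)$. On the $j$th plane it projects first onto the line spanned by $g_j=\kappa_jq_j-\sigma_jp_j$, and then onto the line spanned by $\kappa_jq_j+\sigma_jp_j$. The scalar product of these two unit vectors is $1-2\sigma_j^2$. Hence

$$(I-T)^Tg_j=\big(1-(1-2\sigma_j^2)^2\big)g_j=4\sigma_j^2\kappa_j^2\,g_j .$$

Take the scalar product of (21) with $g_j$, and apply (20) with $t=t_j$. This gives

$$\langle\mathcal M_{t_j}(\zeta^{k+1}),g_j\rangle=\langle\mathcal M_{t_j}(x^k),g_j\rangle+\frac s{2\kappa_j^2}\,\langle\mathcal M_{t_j}(d^k),g_j\rangle .$$

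By (22) and $\kappa_j^2\ge1/2$, the right-hand side has modulus at most $(s+1)\langle w,|g_j|\rangle$. By (19) and (20), the left-hand side equals

$$\kappa_ju_j-(\kappa_j^3+\sigma_j^3)\big((1+t_j)\xi_j-t_ju_j\big).$$

Since $1/2\le\kappa_j^3+\sigma_j^3\le1$, and $t_j\le1$ for large $N$, we obtain

$$|\xi_j|\le4|u_j|+2(s+1)\big(\langle w,|q_j|\rangle+\sigma_j\|w\|\big).$$

The vectors $|q_j|$ are orthonormal, $\sum_j\sigma_j^2\le1$, and $\|w\|\le2\|x^\infty\|$. The lemma follows from Bessel's inequality. ■

**Lemma 4.4** *For large $N$, the unit vector $f$ can be chosen so that $\|\xi\|\ge c_1N^\theta$, where $c_1>0$ depends only on $\theta$.*

*Proof* We use a classical Wiener–Hopf factorization (see [2]). Let

$$a(z)=\Big(\frac{1+z}{1-z}\Big)^\theta=\exp\Big(2\theta\big(z+\tfrac{z^3}3+\cdots\big)\Big)=\sum_{l\ge0}a_lz^l .$$

Then $a_0=1$, all $a_l$ are positive, and

$$a_l\sim2^\theta l^{\theta-1}/\Gamma(\theta).\tag{23}$$

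Indeed, $(a_l)$ is the convolution of the coefficients of $(1-z)^{-\theta}$, which are asymptotic to $l^{\theta-1}/\Gamma(\theta)$, with those of $(1+z)^\theta$, which are $O(l^{-1-\theta})$ and sum to $2^\theta$. In particular, $\mathbf a=(a_l)\in\ell^2$.

On the unit circle, $a(e^{it})=|\cot(t/2)|^\theta e^{i(\pi\theta/2)\,\mathrm{sgn}\,t}$. Therefore

$$(1-i\tau\,\mathrm{sgn}\,t)\,a(e^{it})=\overline{a(e^{it})}/\cos\pi\theta .$$

Comparing the Fourier coefficients of non-negative index, we get

$$(I+\tau J_\infty)\mathbf a=e_0/\cos\pi\theta,\qquad e_0=(1,0,0,\dots)^T.\tag{24}$$

Fix $j$ with $N/2<j\le3N/4$, and put $\bar v=\mathcal M_{t_j}(v^k)$. By (20), $t_j(\bar v-u)=-G_s\Sigma^2\bar v$. Using (15), we write this as

$$\big(\Omega+\mathrm{diag}(N^{j-i})_{i=1}^N\big)\bar v=f,\qquad\Omega=2sG_s^{-1}=I-\tau J+O(1/N).\tag{25}$$

All estimates below are uniform in $j$ and $f$. Since $J$ is skew-symmetric, the scalar product of (25) with $\bar v$ gives $\|\bar v\|\le2$ for large $N$. The diagonal term in (25) therefore has norm $O(1)$, and hence

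$$\|(\bar v_i)_{i<j}\|=O(1/N).$$

For $i>j$, the diagonal coefficient is at most $1/N$.

Let $z=(\bar v_j,\dots,\bar v_N,0,\dots)^T\in\ell^2$, so that $z_0=\xi_j$. Because $j>N/2$, the principal submatrix of $J$ on the indices $j,\dots,N$ is a leading section of $J_\infty$. Rows $j,\dots,N$ of (25) thus read

$$\big[(I-\tau J_\infty)z+\xi_je_0\big]_l=f_{j+l}+\rho_l,\qquad0\le l\le N-j,\qquad\|\rho\|=O(1/N).$$

Multiply the $l$th equation by $a_l$ and add. On the left, extending the sum to all $l\ge0$ causes an error $O(N^{\theta-1/2})$, by (23), $\|z\|\le2$ and $N-j\ge N/4$. Since $(I-\tau J_\infty)^T=I+\tau J_\infty$, equation (24) gives

$$\Big(1+\frac1{\cos\pi\theta}\Big)\xi_j=\sum_{l=0}^{N-j}a_lf_{j+l}+O(N^{\theta-1/2}).\tag{26}$$

Let $M=\lfloor\eta N\rfloor$, with $0<\eta\le1/4$. Take $f_i=(2M)^{-1/2}$ for $N/2<i\le N/2+2M$, and $f_i=0$ otherwise. For each of the $M$ indices $N/2<j\le N/2+M$, the sum in (26) is at least

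$$(2M)^{-1/2}\sum_{l=0}^Ma_l\ge c_2M^{\theta-1/2},$$

where $c_2>0$ depends only on $\theta$. As $\theta<1/2$, we can fix $\eta=\eta(\theta)$ so small that the error in (26) is at most half of this lower bound. Then $M$ components of $\xi$ are at least a constant times $M^{\theta-1/2}$, and the lemma follows. ■

*Proof of Theorem 4.1* Properties (i) and (ii) are contained in Lemma 4.2. Lemmas 4.3 and 4.4 give

$$8(s+1)\|x^\infty\|\ge c_1N^\theta-4\|u\|.$$

Since $\|x^*\|=\sqrt2\,\|u\|=O(1)$, this proves (iii). ■

*Remark 3* For these problems, Theorems 2.4 and 4.1 together give

$$cN^\theta\le\frac{\|x^\infty\|}{\|x^*\|}\le c'N^\theta(\log N)^{2\theta}.$$

The rational numbers are dense in $(0,1/2)$. Hence, for every $\phi_0\in(0,\pi/2)$, the exponent $\phi_0/\pi$ is optimal among problems with angle at most $\phi_0$, even if the constant may depend arbitrarily on $\phi_0$ and on a bound for $\gamma$. By (ii), it is optimal both as an exponent of $r$ and as an exponent of $\log k_0$. We do not claim that the extra logarithmic factor is necessary.

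*Remark 4* The steps (2) are non-expansive in $x^k$, so (iii) also holds, with a smaller constant, when the algorithm starts at the exact image $x^0=x^*$. For $x^0=0$ it also holds for the box $[0,1]^n$. Indeed, by positive homogeneity we may scale $x^*$ so that $w\le1$ in (22), and then the upper bounds have no effect.

We finally pass to infinite dimensions. Fix $\theta$, and let $A_\nu$ and $x_\nu^*$ be given by Theorem 4.1 for a sequence $N_\nu\to\infty$. On $\ell^2$, let $A=\bigoplus_\nu A_\nu$, and let $T$, $R$, $U$ and $\Pi$ be the corresponding direct sums. All these operators are bounded. We denote the non-negative cone by $\ell^2_+$.

**Theorem 4.5** *For this operator $A$, with $x^0=0$, $Cx=x_+$ and $b=Ax^*$, the following are true.*

(i) *For every $x^*\in\ell^2_+$, the extended Kaczmarz algorithm and the constrained Kaczmarz algorithm both converge in norm to solutions of $Ax=b$.*

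(ii) *For all $x^*$ in a dense $G_\delta$ subset of $\ell^2_+$, the constrained extended Kaczmarz algorithm satisfies $\|x^k\|\to\infty$.*

(iii) *If $U$ is replaced by $UU^T$, the constrained extended algorithm converges in norm to a non-negative solution for every $x^*\in\ell^2_+$.*

*Proof* All the algorithms act block by block and converge on each block. By dominated convergence, (i) and (iii) follow once the iterates on a block are bounded by a fixed multiple of the norm of that block of $x^*$. For the constrained algorithm, the multiple is $2$. For (iii), it is provided by Proposition 3.3 and $\gamma=O(1)$.

For the extended algorithm, on one block we have

$$x^k-x^*=-T^kx^*-\sum_{j=1}^kT^{k-j}R\,U^jAx^* .\tag{27}$$

The rows in (17) form two orthogonal families. Proposition 3.3, applied to $A^T$, therefore shows that the angle of $T$ is at most $\pi/4$. By (7) and Lemma 2.2(iii),

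$$\|T^iR\|=O((i+1)^{-1/2}),\qquad\|U^jA\|=O(j^{-1/2}),$$

uniformly in $\nu$. The sums $\sum_{j=1}^k(k-j+1)^{-1/2}j^{-1/2}$ are bounded in $k$, so (27) gives the required bound.

For (ii), put $\Phi(x^*)=\sup_k\|(I+\Pi)x^k\|$. Each $x^k$ depends continuously on $x^*$, so the sets $\{\Phi>h\}$, $h=1,2,\dots$, are open in $\ell^2_+$.

They are also dense. Given $x^*\in\ell^2_+$ and $\varepsilon>0$, replace the $\nu$th block of $x^*$ by $\varepsilon x_\nu^*/\|x_\nu^*\|$. For large $\nu$, this changes $x^*$ by at most $2\varepsilon$. By positive homogeneity and Theorem 4.1, the new value of $\Phi$ is at least $c\,\varepsilon N_\nu^\theta$, which exceeds $h$ for large $\nu$.

By Baire's theorem, $\Phi=\infty$ on a dense $G_\delta$ set. As in the proof of Lemma 4.3, the sequence $(I+\Pi)x^k$ is non-negative and non-decreasing for every $x^*$. Hence $\Phi(x^*)=\infty$ implies $2\|x^k\|\ge\|(I+\Pi)x^k\|\to\infty$. ■

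*Remark 5* The matrices (16) have condition number about $N^{N/2}$. Extremely slow convergence is necessary for the phenomenon: by Theorem 2.4, for fixed $\gamma$ and $\phi$ the amplification grows at most like a power of $\log k_0$. The matrices also have entries of both signs. We leave open whether the same growth occurs for the non-negative matrices of tomography.
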